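# Semantic Treewidth and AOMDD Size Are $\Sigma_2^p$-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

The semantic treewidth of a graphical model is the least treewidth of an equivalent model on the same variables. Mateescu, Dechter, and Marinescu used it to bound the size of AND/OR Multi-Valued Decision Diagrams (AOMDDs), proved it NP-hard to compute, and expected its true complexity to be higher. We show that, for products of nonnegative rational tables, the decision problem is $\Sigma_2^p$-complete. The hardness covers almost the whole range of the parameter. For every fixed $0<\varepsilon<1/2$, it is $\Sigma_2^p$-hard to tell whether a satisfiable 3-CNF on $n$ variables has semantic treewidth at most $n^\varepsilon$ or at least $n-o(n)$. For constraint networks of constant arity (depending on $\varepsilon$), it is even $\Sigma_2^p$-hard to tell whether the semantic treewidth is at most $n^\varepsilon$ or every AOMDD, along every pseudo tree, has $2^{n-o(n)}$ nodes. For 3-CNFs the same holds with $2^{n^{1-\varepsilon}}$ nodes. The threshold $n^\varepsilon$ cannot be lowered to $n^{o(1)}$ unless all of $\Sigma_2^p$ has subexponential algorithms with a SAT oracle.

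## 1. Introduction

This paper asks how well one can predict, from the description of a graphical model, whether it has a compact compilation. It draws on two lines of work: (1) the semantic treewidth bound for AOMDDs and (2) hardness of approximation at the second level of the polynomial hierarchy.

### 1.1 Semantic Treewidth

The primal graph of a model may contain many edges that the represented function does not need. Because the AOMDD along a given pseudo tree is canonical, such edges do not affect it. Mateescu, Dechter, and Marinescu (2008) therefore bounded its size by an exponential in the *semantic treewidth*, the best width attained by any equivalent model. Their Theorem 8 shows that this parameter is NP-hard to compute. They remark that it is probably harder still, and leave its complexity undetermined.

### 1.2 Compilation with a SAT Solver

Their reduction rests on the fact that an inconsistent network has semantic treewidth zero, so one call to a SAT solver separates its two cases. Compilers make such calls routinely. For example, the AOMDD-SAT compiler of the same paper runs a SAT solver during search. NP-hardness thus leaves open whether polynomially many SAT calls could compute the semantic treewidth, or roughly estimate the size of the best diagram. We show that they can do neither, unless the polynomial hierarchy collapses.

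Our contributions are the following, where $0<\varepsilon<1/2$ is any constant:

1. We prove that it is $\Sigma_2^p$-hard to distinguish semantic treewidth at most $n^\varepsilon$ from semantic treewidth $n-o(n)$. This holds for satisfiable 3-CNFs, even when a pseudo tree attaining the smaller bound is supplied.

2. We prove that deciding whether the semantic treewidth is at most a given number is $\Sigma_2^p$-complete, with or without a prescribed pseudo tree.

3. We prove that it is $\Sigma_2^p$-hard to distinguish networks of semantic treewidth at most $n^\varepsilon$ from networks all of whose AOMDDs have size $2^{n-o(n)}$. The arity is a constant depending on $\varepsilon$. For 3-CNFs we obtain size $2^{n^{1-\varepsilon}}$. Both results also apply to ordered binary decision diagrams (OBDDs).

4. We show that hardness with $n^{o(1)}$ in place of $n^\varepsilon$ would give subexponential SAT-oracle algorithms for all of $\Sigma_2^p$.

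Section 2 fixes the definitions. Section 3 builds the selector networks used in all three reductions. Section 4 treats semantic treewidth and Section 5 treats AOMDD size. Section 6 examines the limits of these gaps. Section 7 discusses related work and Section 8 concludes. The proofs are collected in the appendix.

## 2. Preliminaries

**Notations** We write $[B]=\{1,\dots,B\}$, and logarithms are to base 2. The set of variables is $\mathbf X$, and $n=|\mathbf X|$. The restriction of a function $f$ by a partial assignment $b$ is $f|b$. A function is *nonzero* if it is not identically zero.

### 2.1 Graphical Models

A *graphical model* is a set of nonnegative functions over finite-domain variables. Its *universal function* is their product. Input models are given by tables of rationals. Two models are *equivalent* if they have the same variables and the same universal function. The *primal graph* joins two variables when they share a scope.

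A *constraint network* is a model with values in $\{0,1\}$. A $k$-CNF is a constraint network over Boolean variables whose constraints are clauses of at most $k$ literals. If a model is equivalent to a constraint network, replacing each positive entry by 1 preserves its universal function. We may therefore assume that such a model is itself a constraint network.

**DEFINITION 1 (pseudo tree, context)** *A model accepts a rooted tree $\mathcal T$ on $\mathbf X$ as a pseudo tree if each scope lies on a root-to-leaf path. Let $V_Y$ consist of $Y$ and its descendants. The context of $Y$ is the set of proper ancestors of $Y$ that are adjacent to $V_Y$ in the primal graph. The width $w_{\mathcal T}$ of the model is the largest size of a context.*

The minimum of $w_{\mathcal T}$ over all accepted trees is the treewidth of the primal graph.

**DEFINITION 2 (semantic treewidth)** *A tree $\mathcal T$ is valid for a model $\mathcal M$, or for its universal function, if some model equivalent to $\mathcal M$ accepts it. Then $sw_{\mathcal T}(\mathcal M)$ is the least $w_{\mathcal T}$ of such a model. The semantic treewidth $sw(\mathcal M)$ is the minimum of $sw_{\mathcal T}(\mathcal M)$ over valid trees.*

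Our $w_{\mathcal T}$ is the induced width along $\mathcal T$ when the arcs of $\mathcal T$ count as edges. If they are not counted, the resulting semantic parameter lies between $sw$ and $sw_{\mathcal T}$, and our hardness results are unaffected.

A *path decomposition* of a model is a sequence of sets of variables, called bags, such that each scope lies in some bag and each variable occurs in a nonempty interval of bags. Let $\mathcal T$ be the chain that lists the variables in the order of their first bags. The context of each variable is contained in its first bag, so $w_{\mathcal T}$ is at most the largest bag size.

### 2.2 AOMDD Review

We need AOMDDs only for Boolean functions of Boolean variables. An AOMDD along $\mathcal T$ consists of a root list and a set of *meta-nodes*. A meta-node is labeled by a variable and has one list for each of its two values.

A list is either the terminal $\mathbf 0$ or a set of meta-nodes whose labels are pairwise incomparable in $\mathcal T$. It denotes their conjunction, and the empty list is the terminal $\mathbf 1$. The labels in the lists of a meta-node are proper descendants of its own label.

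The *size* of an AOMDD is its number of meta-nodes. An OBDD is an AOMDD along a chain. The reduced AOMDD along a valid $\mathcal T$ has size $O(n2^{sw_{\mathcal T}})$ (Mateescu et al., 2008, Proposition 7).

### 2.3 Quantified Formulas and Extractors

All our reductions are deterministic, many-one and polynomial time. They start from the $\Sigma_2^p$-complete problem of deciding

$$\Psi=\exists x\in\{0,1\}^m\ \forall y\in\{0,1\}^m\ \psi(x,y).$$

By adding dummy variables, we assume that $\psi$ has size at most $m$, that $m$ is a power of two, and that $m$ exceeds any required constant.

We use the following result of Guruswami, Umans, and Vadhan (2009).

**Extractor theorem** *For all integers $1\le k\le\ell$ and all $\eta>0$ there is a map $E:\{0,1\}^\ell\times\{0,1\}^d\to\{0,1\}^{\lceil k/2\rceil}$, with $d=O(\log\ell+\log(1/\eta))$ and uniformly computable in polynomial time, that has the following property. If the first argument is uniform on a set of at least $2^k$ strings, and the second is uniform and independent of it, then the output is within statistical distance $\eta$ of uniform.*

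## 3. Selector Networks

Our networks store a value in many places without having a variable for the value itself. Other variables select which places hold a copy.

**Example 1** *Take variables $c_i,z_i$ for $i\in\{1,2,3\}$. Require that at least two of the $c_i$ be 1, and add the clauses $z_i\to c_i$ and $z_j\wedge c_i\to z_i$. The solutions have $z_i=c_i\wedge g$ for some bit $g$. Any two of the pairs $(c_i,z_i)$ reveal $g$, but no single pair always does.*

In general, a set of positions always reveals $g$ exactly when it meets every set that can be selected. We want a small such set to exist when $\Psi$ is true, and only very large ones to exist otherwise. The difficulty is that the variables which check the selection belong to the network. They too must admit a decomposition of small width.

### 3.1 A Single Selector

The first step ignores width. It adapts the disperser technique of Umans (1999).

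**Proposition 1** *There is an absolute integer constant $\gamma\ge1$ with the following property. For every fixed integer $a\ge1$ and $B=m^a$, one can construct from $\Psi$ in polynomial time a 3-CNF $\chi$ on at most $B^\gamma$ variables, including $c,c_1,\dots,c_B$, such that:*

*(a) Every solution has $c=c_1\vee\dots\vee c_B$. Some solution has $c=0$, and some solution has $c_1=\dots=c_B=1$.*

*(b) If $\Psi$ is true, there is a set $S\subseteq[B]$ with $|S|\le m^\gamma$ such that every solution with $c=1$ has $c_d=1$ for some $d\in S$.*

*(c) If $\Psi$ is false, every $A\subseteq[B]$ with $|A|\ge B/m$ equals $\{d:c_d=1\}$ in some solution.*

### 3.2 Composing Selectors Along a Tree

The width of $\chi$ may far exceed $B$, which would erase the gap between (b) and (c). We therefore compose copies of $\chi$ along a tree. The gaps of the levels multiply, while their widths only add.

**DEFINITION 3 (selector network)** *Take the complete $B$-ary tree of height $h$, whose nodes are the strings over $[B]$ of length at most $h$. Order its leaves $I=[B]^h$ lexicographically. The selector network $\Sigma$ has a variable $c_\nu$ for each node $\nu$. For each internal node $\nu$ it contains a copy of $\chi$ with $c=c_\nu$, $c_d=c_{\nu d}$, and all other variables private to the copy.*

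*In a solution, leaf $i$ is active if $c_i=1$. A set is selectable if it is nonempty and is the set of active leaves of some solution.*

Put $N=B^h$ and $\beta=B^\gamma$. For a leaf $i$, let $K_i$ be the set of variables in the copies of $\chi$ at the $h$ proper ancestors of $i$.

**Proposition 2** *The selector network has the following properties.*

*(a) It has at most $N\beta$ variables, and $(K_i)_{i\in I}$ is a path decomposition with bags of size at most $h\beta$. The root variable is 1 exactly when some leaf is active. There are solutions with no active leaf and with all leaves active.*

*(b) Suppose $\Psi$ is true, and let $S$ be as in Proposition 1. In every solution, if the subtree of a node $\nu$ at depth $\ell$ contains an active leaf, then so does $\nu S^{h-\ell}$. In particular, $S^h$ meets every selectable set.*

*(c) Suppose $\Psi$ is false. Every $U\subseteq I$ with $|U|>hN/m$ contains a selectable set of size at least $|U|-hN/m$.*

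### 3.3 Choice of Parameters

Given $0<\varepsilon<1/2$, fix integers $a\ge3\gamma/\varepsilon$ and $h\ge3(\gamma+4)/\varepsilon$. From now on, constants in $O(\cdot)$ may depend on $\varepsilon$. Since $|S|^h\le m^{\gamma h}=N^{\gamma/a}$, we have

$$B^{\gamma+4}\le N^{\varepsilon/3},\qquad |S|^h\le N^{\varepsilon/3}. \tag{1}$$

Each network constructed below has $N\le n\le B^{h+\gamma+4}$. Set $\delta=1/(2a(h+\gamma+4))$, so that $n^\delta\le\sqrt m$. For large $m$,

$$O\big(B^{\gamma+4}|S|^h\big)\le \tfrac12 n^{\varepsilon},\qquad O(n/m)\le n^{1-\delta}. \tag{2}$$

## 4. Semantic Treewidth Is $\Sigma_2^p$-Complete

Our first network, $F_1$, contains $m$ disjoint selector networks $\Sigma^\lambda$, $\lambda\in[m]$, each with its root variable fixed to 1. Let $P=m\beta$. For $\lambda\in[m]$, $\tau\in[P]$ and $i\in I$ there is a variable $z^\lambda_{\tau,i}$. For all choices of the indices we add the clauses

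- (A1) $z^\lambda_{\tau,i}\to c^\lambda_i$;
- (A2) $z^\lambda_{\tau,j}\wedge c^\lambda_i\to z^\lambda_{\tau,i}$;
- (A3) $\neg z^\lambda_{\tau,i}\vee\neg z^{\lambda'}_{\tau',j}$, where $\lambda\ne\lambda'$.

As in Example 1, (A1) and (A2) say that $z^\lambda_{\tau,i}=c^\lambda_i\wedge g^\lambda_\tau$ for some bits $g^\lambda_\tau$. The clauses (A3) say that bits belonging to different selectors cannot both be 1.

When $\Psi$ is true, a decomposition can sweep through the leaves while remembering few copies of each bit. When $\Psi$ is false, some bag must contain almost all copies of almost all bits.

**THEOREM 1** *For every $0<\varepsilon<1/2$ there is $\delta>0$ such that, given a satisfiable 3-CNF $F$ on $n$ variables and a chain $\mathcal T$, it is $\Sigma_2^p$-hard to distinguish:*

- *YES: $sw_{\mathcal T}(F)\le n^\varepsilon$, witnessed by an equivalent subset of the clauses of $F$.*
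- *NO: $sw(F)\ge n-n^{1-\delta}$.*

An optimal equivalent model may have exponentially large tables, so a $\Sigma_2^p$ algorithm cannot simply guess it. Guessing its graph is enough.

**THEOREM 2** *Given a model $\mathcal M$ with nonnegative rational tables and an integer $w$, deciding whether $sw(\mathcal M)\le w$ is $\Sigma_2^p$-complete. So is deciding whether $sw_{\mathcal T}(\mathcal M)\le w$ when a pseudo tree $\mathcal T$ of $\mathcal M$ is also given.*

## 5. The Size of the Smallest AOMDD

Large semantic treewidth does not imply a large diagram, as the parity function shows. Theorem 1 therefore says nothing yet about the size of the best compilation. In this section we make every diagram large in the NO case. The bounds cover all valid pseudo trees, including those that the input network does not accept.

### 5.1 Counting Subproblems

**DEFINITION 4 (subproblem count, prime function)** *Let $\mathcal T$ be valid for a nonzero Boolean function $f$. Then $\kappa_{\mathcal T}(f)$ is the maximum, over variables $Y$, of the number of distinct nonzero functions $f|b$, where $b$ ranges over assignments to $\mathbf X\setminus V_Y$.*

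*A nonzero function on a nonempty set $C$ of variables is prime if it is not a conjunction of a function on $C_1$ and a function on $C_2$, for any partition of $C$ into nonempty sets $C_1,C_2$.*

**Proposition 3** *Let $\kappa=\kappa_{\mathcal T}(f)$.*

*(a) Every AOMDD for $f$ along $\mathcal T$ has size at least $(\kappa-1)/2$.*

*(b) Let $W$ be closed under taking ancestors in $\mathcal T$, and let $C\subseteq\mathbf X\setminus W$. Let $b_1,\dots,b_M$ be assignments to $\mathbf X\setminus C$ that agree outside $W$. If the functions $f|b_j$ are nonzero and distinct, and one of them is prime, then $\kappa\ge M$.*

*(c) There is an ordering of $\mathbf X$ such that, for every prefix $W$, the assignments to $W$ give at most $(2\kappa)^{1+\log n}$ distinct nonzero restrictions of $f$.*

### 5.2 Networks of Bounded Arity

The network $F_2$ is a memory that stores an address inside itself and requires the addressed variable to be 1. When $\Psi$ is true, a few fixed variables always reveal the address. When $\Psi$ is false, the address can be placed among whichever variables are read last, so almost the entire memory must be remembered.

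In this construction let $P=B^{\gamma+3}$ and $r=h+\gamma+3$. The *memory variables* are $z_v$ for $v=(\tau,i)\in[P]\times I$. Those with a given $\tau$ form a *track*. We identify $[P]\times I$ with $[B]^r$, so an address has $r$ digits.

Let $\Lambda=[r]\times[B]$ and $L=rB$. The pair $\lambda=(\ell,d)$ names the bit "digit $\ell$ of the address is $d$". For each $\lambda\in\Lambda$ we take:

- a selector network $\Sigma^\lambda$ with its root variable fixed to 1;
- variables $\sigma_{\lambda,\tau}$ for $\tau\in[P]$, with the clause $\bigvee_\tau\sigma_{\lambda,\tau}$ split into 3-clauses using fewer than $P$ new variables.

These form the *control part*. For $v=(\tau,i)$, write $\langle v,\lambda\rangle$ for the conjunction $\sigma_{\lambda,\tau}\wedge c^\lambda_i$. When it holds, we say that $z_v$ *carries* $\lambda$. The remaining clauses, for all choices of the indices, are

- (B1) $\langle v,\lambda\rangle\wedge\langle v',\lambda\rangle\wedge z_v\to z_{v'}$;
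- (B2) $\neg\big(\langle v,(\ell,d)\rangle\wedge z_v\wedge\langle v',(\ell,d')\rangle\wedge z_{v'}\big)$, where $d\ne d'$;
- (B3) $\bigwedge_{\ell=1}^r\big(\langle v_\ell,(\ell,j_\ell)\rangle\wedge z_{v_\ell}\big)\to z_j$, where $j=(j_1,\dots,j_r)\in[B]^r$.

Since $r$ is constant, there are polynomially many clauses, each with at most $3r+1$ literals.

**THEOREM 3** *For every $0<\varepsilon<1/2$ there are $k$ and $\delta>0$ such that, given a satisfiable $k$-CNF $F$ on $n$ variables, it is $\Sigma_2^p$-hard to distinguish:*

- *YES: $sw(F)\le n^\varepsilon$, and $F$ has an OBDD of size at most $2^{n^\varepsilon}$.*
- *NO: every AOMDD for $F$, along every valid pseudo tree, has size at least $2^{n-n^{1-\delta}}$.*

### 5.3 Networks of Arity Three

Splitting (B3) in the usual way would introduce variables that disclose information about the address. The network $F_3$ instead performs the decoding inside the selected positions, where it stays hidden.

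Let $t=\log N$, and identify $I$ with $\{0,1\}^t$, preserving the order. Take one selector network, whose root variable $\mu$ is left free. Add variables $s=(s_1,\dots,s_t)$. For each binary string $u$ of length at most $t$, add variables $q_u$ and $e_u$ defined by

$$q_i\leftrightarrow(c_i\vee\neg\mu)\quad(|i|=t),\qquad q_u\leftrightarrow(q_{u0}\vee q_{u1})\quad(|u|<t),$$

$$e_{\emptyset}\leftrightarrow\mu,\qquad e_{u\alpha}\leftrightarrow\big(e_u\wedge(s_{|u|+1}=\alpha)\big)\quad(|u|<t,\ \alpha\in\{0,1\}).$$

These form the control part. For each $i\in I$, *cell* $i$ consists of a data variable $x_i$ and variables $z_{i,\ell,\alpha}$ and $p_{i,\ell}$, for $\ell\in[t]$ and $\alpha\in\{0,1\}$. We add

- (C1) $\neg\mu\wedge v\to v'$, for any two variables $v,v'$ of one cell;
- (C2) $\mu\wedge z_{i,\ell,\alpha}\to c_i$, and $c_i\to(z_{i,\ell,0}\ne z_{i,\ell,1})$, and $z_{j,\ell,\alpha}\wedge c_i\to z_{i,\ell,\alpha}$;
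- (C3) $p_{i,1}\leftrightarrow z_{i,1,i_1}$, and $p_{i,\ell}\leftrightarrow(p_{i,\ell-1}\wedge z_{i,\ell,i_\ell})$ for $\ell>1$;
- (C4) $z_{i,1,\alpha}\to q_\alpha$, and $p_{i,\ell-1}\wedge z_{i,\ell,\alpha}\to q_{i_1\dots i_{\ell-1}\alpha}$ for $\ell>1$;
- (C5) $p_{i,t}\wedge e_j\to x_{i\oplus j}$.

Here $i$ and $j$ range over $I$, and $\oplus$ is bitwise exclusive or. Every constraint has at most three variables, so $F_3$ can be written as a 3-CNF.

**Proposition 4** *An assignment satisfies $F_3$ if and only if it satisfies the control part and one of the following holds:*

*(a) $\mu=0$, and within each cell all variables are equal.*

*(b) $\mu=1$, and there is an active leaf $g$ such that $x_{g\oplus s}=1$ and, for all $i,\ell,\alpha$,*

$$z_{i,\ell,\alpha}=c_i\wedge(g_\ell=\alpha),\qquad p_{i,\ell}=c_i\wedge(g_1\dots g_\ell=i_1\dots i_\ell). \tag{3}$$

Case (a) forces a compact diagram to read the variables of most cells close together. Case (b) then hides the address in the cells that have not been read.

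**THEOREM 4** *For every $0<\varepsilon<1/2$, given a satisfiable 3-CNF $F$ on $n$ variables, it is $\Sigma_2^p$-hard to distinguish:*

- *YES: $sw(F)\le n^\varepsilon$, and $F$ has an OBDD of size at most $2^{n^\varepsilon}$.*
- *NO: every AOMDD for $F$, along every valid pseudo tree, has size at least $2^{n^{1-\varepsilon}}$.*

Let $k_0$ be the arity given by Theorem 3 for $\varepsilon=1/3$. That theorem, together with Theorems 1 and 4 for $\varepsilon<\eta$, immediately gives the following.

**Corollary 1** *Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, there is no $0<\eta<1$ for which a polynomial-time algorithm with a SAT oracle approximates:*

1. *$sw$ or $sw_{\mathcal T}$ of a 3-CNF within a factor $n^{1-\eta}$;*
2. *the minimum AOMDD or OBDD size of a $k_0$-CNF within a factor $2^{(1-\eta)n}$; or*
3. *the minimum AOMDD or OBDD size of a 3-CNF within a factor $2^{n^{1-\eta}}$.*

## 6. Limits of the Gaps

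Semantic treewidth is always below $n$, and every Boolean function has an OBDD of size below $2^n$. The NO case of Theorem 1, and the exponent in the NO case of Theorem 3, are therefore optimal up to a factor $1-o(1)$. The YES cases are limited by a separator algorithm of a standard kind.

**Proposition 5** *Given a CNF $F$ and an integer $w\ge1$, an algorithm with a SAT oracle can, in time $n^{O(w)}\mathrm{poly}(|F|)$, either report correctly that $sw(F)>w$ or output a valid $\mathcal T$ with $sw_{\mathcal T}(F)\le(w+1)(1+\log n)$.*

Suppose Theorem 1, 3 or 4 held with semantic treewidth $n^{o(1)}$ in the YES case. For any sufficiently small $\eta>0$, running this algorithm with $w=\lceil n^\eta\rceil$ would separate the two cases. Every problem in $\Sigma_2^p$ would then be solvable with a SAT oracle in time $2^{O(\ell^\eta)}$ on inputs of length $\ell$, for every $\eta>0$.

**Strictly Positive Models** Zero entries are essential to Theorems 1 and 2. For a strictly positive $f$, join two variables if they are dependent given all the others, which is an NP condition. The primal graph of every equivalent model contains this graph. By the Hammersley–Clifford theorem, $f$ factors over its cliques. Its treewidth is thus $sw$, which is computable in polynomial time with an NP oracle.

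## 7. Related Work

Earlier work falls into three groups: (1) finding structure in a relation, (2) minimizing decision diagrams, and (3) approximation in the polynomial hierarchy.

In group (1), the closest result is the NP-hardness theorem of Mateescu et al. (2008). We know of no earlier hardness result for their parameter at the second level. Dechter and Pearl (1992) studied the identification of structure in explicitly listed relations, and Gottlob (2012) proved their conjectures on the hardness of decomposing a relation into constraints of bounded arity. The NO case of Theorem 1 uses a bramble-type argument in the sense of Seymour and Thomas (1993). It rests on prescribed vertex sets being connected, as in the item graphs of Gottlob and Greco (2007).

Semantic width is also studied for conjunctive queries (Dalmau, Kolaitis, & Vardi, 2002; Gottlob, Lanzinger, & Pichler, 2018). That notion requires equivalence on all databases and is determined by the core of the query, so it is a different parameter.

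In group (2), Bollig and Wegener (1996) proved that improving the variable order of an OBDD is NP-complete, and Sieling (2002) proved that constant-factor approximation is NP-hard. Their input is an already compiled diagram, whereas ours is the network before compilation. The network $F_2$ is inspired by storage access functions with concealed addresses, such as the hidden weighted bit function (Bryant, 1991). Proposition 3(c) uses the heavy-subtree idea behind the simulations of Beame, Li, Roy, and Suciu (2013) and Berkholz, Micun, and Razgon (2026).

In group (3), Umans (1999) used dispersers to prove strong $\Sigma_2^p$-hardness of approximation. Proposition 1, including its encoding of a witness by prefixes, follows his method. Dick and Umans (2009) improved several of his bounds, and showed for one problem that a randomized SAT-oracle algorithm achieves a square-root ratio. Thus $\Sigma_2^p$-completeness alone does not predict gaps as wide as ours. Our additions are the composition that gives the selector small width, and the three networks that turn it into bounds over all equivalent models and all pseudo trees.

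## 8. Conclusion

We have determined the complexity of semantic treewidth and shown how poorly it can be approximated. In summary: (1) the decision problem is $\Sigma_2^p$-complete, with or without a given pseudo tree; (2) for 3-CNFs, hardness persists across the gap from $n^\varepsilon$ to $n-o(n)$; (3) the minimum AOMDD size is hard across the gap from $2^{n^\varepsilon}$ to $2^{n-o(n)}$ for arity depending on $\varepsilon$, and to $2^{n^{1-\varepsilon}}$ for arity three; and (4) the width $n^\varepsilon$ cannot be made subpolynomial without subexponential SAT-oracle algorithms for $\Sigma_2^p$.

These results do not classify the problem for a constant width bound, or the problem of deciding whether a network has an AOMDD of polynomial size.

## Appendix

### Proof of Proposition 1

Take the extractor $E$ with input length $m+1$, $k=2\log B$ and error $1/(2m)$. Identify its range with $[B]$. It has $m^{O(1)}$ seeds, with an exponent independent of $a$.

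For a binary string $u$ of length at most $m$, let $\Gamma(u)$ be the set of outputs of $E$ on $u10^{m-|u|}$, over all seeds. This padding is injective. Say that $u$ *misses* $A\subseteq[B]$ if $\Gamma(u)\cap A=\emptyset$.

If $|A|\ge B/m$, fewer than $B^2$ strings miss $A$. Otherwise the extractor, applied to a uniform such string, would output an element of $A$ with probability at least $1/m-1/(2m)>0$.

A *certificate* for $A$ is a set $U$ of at most $B^2$ strings of length at most $m$ such that:

1. if the empty string misses $A$, it is in $U$;
2. if $u\in U$ and $|u|<m$, each of $u0,u1$ that misses $A$ is in $U$;
3. each $u\in U$ of length $m$ is accompanied by a $y$ for which $\psi(u,y)$ is false.

Let $A=\{d:c_d=1\}$. Consider the condition "either $c=0$ and $A=\emptyset$, or $c=1$, $A\ne\emptyset$ and the auxiliary input is a certificate for $A$". Since $m\le B$, it has a circuit of size $B^{O(1)}$, with an exponent independent of $a$. Let $\chi$ be the gate-by-gate 3-CNF encoding of this circuit with the output fixed to 1.

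Part (a) holds because $U=\emptyset$ is a certificate for $[B]$.

For (b), choose $x$ with $\forall y\,\psi(x,y)$, and let $S$ be the union of $\Gamma(u)$ over the $m+1$ prefixes $u$ of $x$. Then $|S|\le m^{O(1)}$. If $A\cap S=\emptyset$, conditions 1 and 2 put $x$ in every certificate for $A$, contradicting condition 3.

For (c), take $U$ to be the set of all strings that miss $A$. Condition 3 can be met because $\Psi$ is false.

Finally, choose $\gamma$ large enough for both size bounds. □

### Proof of Proposition 2

(a) There are at most $N$ internal nodes. A private variable of the copy at $\nu$ occurs in $K_i$ exactly for the leaves $i$ below $\nu$. A non-root variable $c_\nu$ occurs exactly for the leaves below the parent of $\nu$. The root variable occurs in every bag. All these sets of leaves are intervals. The remaining assertions follow from Proposition 1(a).

(b) If the subtree of $\nu$ contains an active leaf, then $c_\nu=1$. By Proposition 1(b), an internal node with value 1 has a child with value 1 whose last digit is in $S$. Repeat this step until a leaf is reached.

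(c) Call a leaf *alive* if it is in $U$. Call an internal node alive if at least $B/m$ of its children are alive. Set $c_\nu=1$ exactly when $\nu$ and all its ancestors are alive. By Proposition 1(a) and (c), this extends to a solution. Its set $A$ of active leaves is contained in $U$.

A leaf of $U\setminus A$ has a lowest ancestor $\nu$ that is not alive, and it lies in the subtree of an alive child of $\nu$. These subtrees contain less than a $1/m$ fraction of the leaves below $\nu$. Each of the $h$ possible depths of $\nu$ therefore accounts for at most $N/m$ leaves. Hence $|A|\ge|U|-hN/m>0$. □

### Proof of Theorem 1

The network $F_1$ has a solution in which all $z$-variables are 0. Its number of variables satisfies $mPN\le n\le mPN(1+1/m)$.

Define the chain $\mathcal T$ by going through the leaves $i$ in order. At leaf $i$, list the variables of $\bigcup_\lambda K^\lambda_i$ not yet listed, followed by all $z^\lambda_{\tau,i}$. This chain does not depend on $S$.

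*Suppose $\Psi$ is true.* Let $R_i$ be the set of leaves $j<i$ such that, after the first position where $j$ and $i$ differ, all digits of $j$ are in $S$. Then $|R_i|\le hB|S|^h$. We need two properties.

1. *If a selectable set contains a leaf $j<i$, it meets $R_i$.* Apply Proposition 2(b) to the prefix of $j$ that ends at its first difference from $i$.
2. *For fixed $j$, the leaves $i$ with $j\in R_i\cup\{i\}$ form an interval starting at $j$.* As $i>j$ increases, the first difference from $j$ can only move earlier, which makes the condition stronger.

Each clause of (A2) or (A3) involves two positions in $I$, say $j\le i$. Keep it only if $j\in R_i\cup\{i\}$. Keep all other clauses, and call the result $F'$.

Consider a solution of $F'$. For fixed $\lambda$ and $\tau$, property 1 and the retained clauses (A2) force the $z$-value at each active leaf, except the first, to equal the value at an earlier active leaf. Together with (A1), this gives $z^\lambda_{\tau,i}=c^\lambda_i\wedge g^\lambda_\tau$ for some bits $g^\lambda_\tau$. So all of (A2) holds.

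Suppose $g^\lambda_\tau=g^{\lambda'}_{\tau'}=1$ with $\lambda\ne\lambda'$. Choose active leaves $i$ of $\Sigma^\lambda$ and $j$ of $\Sigma^{\lambda'}$, say with $j\le i$. By property 1 we may take $j\in R_i\cup\{i\}$, and then a retained clause (A3) is violated. So all of (A3) holds, and $F'$ is equivalent to $F_1$.

Let bag $i$ contain $\bigcup_\lambda K^\lambda_i$ and all $c^\lambda_j$ and $z^\lambda_{\tau,j}$ with $j\in R_i\cup\{i\}$. By property 2 and Proposition 2(a), this is a path decomposition of $F'$. (The bags containing $c^\lambda_j$ form a union of two intervals that both contain $j$.) The chain $\mathcal T$ lists the variables by first bag. The bags have size at most

$$mh\beta+m(P+1)\big(hB|S|^h+1\big)=O\big(B^{\gamma+3}|S|^h\big).$$

By (2), $sw_{\mathcal T}(F_1)\le n^\varepsilon$.

*Suppose $\Psi$ is false.* Let $G$ be the primal graph of any equivalent network. Write $b^C$ for the assignment $b$ with the variables in $C$ flipped. If $b$ is a solution, and $C_1,C_2$ are disjoint with no edge of $G$ between them, then

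$$b^{C_1\cup C_2}\text{ is a solution}\iff b^{C_1}\text{ and }b^{C_2}\text{ are both solutions}. \tag{4}$$

This holds because each scope meets at most one of the two sets.

For selectable $A$, put $Z(\lambda,\tau,A)=\{z^\lambda_{\tau,i}:i\in A\}$. Let $b$ be a solution in which $\Sigma^\lambda$ has active set $A$ and all $z$-variables are 0. Flipping all of $Z(\lambda,\tau,A)$ gives a solution, whereas flipping a nonempty proper subset violates (A2). By (4), $Z(\lambda,\tau,A)$ induces a connected subgraph of $G$.

For $\lambda\ne\lambda'$, choose $b$ so that $\Sigma^{\lambda'}$ also has a prescribed selectable active set $A'$. Flipping either $Z(\lambda,\tau,A)$ or $Z(\lambda',\tau',A')$ gives a solution, whereas flipping both violates (A3). By (4), an edge of $G$ joins these two sets.

Take any tree decomposition of $G$. The bags meeting a set $Z(\lambda,\tau,A)$ form a subtree, and subtrees with different values of $\lambda$ intersect. If all these subtrees intersect pairwise, they have a common node by the Helly property. Otherwise two of them, with the same value $\lambda_0$, are disjoint. Every subtree with $\lambda\ne\lambda_0$ meets both, and so contains the shortest path between them.

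In either case, for at least $m-1$ values of $\lambda$, a single bag meets all sets $Z(\lambda,\tau,A)$. For each such $\lambda$ and each $\tau$, the set of leaves $i$ with $z^\lambda_{\tau,i}$ outside this bag contains no selectable set. By Proposition 2(c), it has at most $hN/m$ elements. The bag therefore has size at least

$$(m-1)PN(1-h/m)\ge n-(h+2)n/m.$$

By (2), $G$ has treewidth at least $n-n^{1-\delta}$. □

### Proof of Theorem 2

Hardness of both problems follows from Theorem 1, since $sw\le sw_{\mathcal T}$.

For membership, let $f$ be the universal function. Guess $\mathcal T$ if it is not given. Guess a graph $G$ whose edges join ancestors to descendants and whose contexts have size at most $w$. For every $Y$, partition $\mathbf X$ into $V_Y$, the context $C_Y$ and the remainder $O_Y$. Check universally that

$$f(v,c,o)\,f(v',c,o')=f(v,c,o')\,f(v',c,o) \tag{5}$$

for all assignments $v,v'$ to $V_Y$, $c$ to $C_Y$, and $o,o'$ to $O_Y$. Each instance of (5) takes polynomial time to check.

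If $G$ is the primal graph of an equivalent model that accepts $\mathcal T$, no scope meets both $V_Y$ and $O_Y$. So (5) holds.

Conversely, assume (5). The case $f\equiv0$ is trivial, so normalize $f$ to a distribution. Equation (5) says that $V_Y$ and $O_Y$ are independent given $C_Y$. In a preorder of $\mathcal T$, the variables preceding $Y$ include $C_Y$ and avoid $V_Y$. The chain rule gives

$$f\propto\prod_Y\Pr(Y\mid C_Y),$$

where probabilities conditioned on null events are set to 0.

After absorbing the constant into one factor, this is an equivalent model that accepts $\mathcal T$. If the scope $\{Y\}\cup C_Y$ meets $V_Z$, then $Y\in V_Z$ and $C_Y\setminus V_Z\subseteq C_Z$. Hence the contexts of this model have size at most $w$. □

### Proof of Proposition 3

(a) Fix $Y$ and an assignment $b$ to $\mathbf X\setminus V_Y$ with $f|b$ nonzero. Start at the root list. While the current list has a meta-node labeled by a proper ancestor of $Y$, move to the list of that meta-node selected by $b$.

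Such a meta-node is unique in its list, and the other members have labels incomparable with $Y$. Their functions do not involve $V_Y$, and they equal 1 under $b$ because $f|b$ is nonzero. The same holds for the members of the final list that are labeled outside $V_Y$. So $f|b$ is the conjunction of the members of the final list that are labeled in $V_Y$. A diagram of size $M$ has $2M+1$ lists, which gives $\kappa\le2M+1$.

For (b) and (c), fix a network for $f$ that accepts $\mathcal T$.

(b) The components of $\mathcal T-W$ have vertex sets of the form $V_Y$, and each scope meets at most one of them. So every $f|b_j$ is a conjunction of functions on the sets $C\cap V_Y$. Since one restriction is prime, $C\subseteq V_Y$ for a single component.

Let $b_j'$ be the part of $b_j$ outside $V_Y$. All the $b_j$ agree on $V_Y\setminus C$, and applying this common assignment to $f|b'_j$ gives $f|b_j$. Hence the $M$ functions $f|b'_j$ are nonzero and distinct.

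(c) Use a preorder that visits a largest child subtree last at every node. For a solution $b$, let $\varphi^b_Y$ be $f$ restricted by the values of $b$ outside $V_Y$. There are at most $\kappa$ possibilities for $\varphi^b_Y$.

Setting $Z=b(Z)$ in $\varphi^b_Z$ gives the conjunction of $\varphi^b_Y$ over the children $Y$ of $Z$. These are nonzero Boolean functions on disjoint sets, so their conjunction determines each of them. Thus there are at most $2\kappa$ possibilities for the whole tuple of functions at the children of $Z$.

The case $W=\mathbf X$ is trivial, so let $Y$ be the first variable after the prefix $W$. An assignment to $W$ with a nonzero restriction extends to a solution $b$. The restriction is the conjunction of $\varphi^b_{Y'}$ over the roots $Y'$ of the components of $\mathcal T-W$.

These roots are $Y$ and the unvisited children of its proper ancestors. An ancestor $Z$ contributes a root other than $Y$ only if its child toward $Y$ is not visited last. That child's subtree then has at most $|V_Z|/2$ variables, so there are at most $\log n$ such ancestors. The number of restrictions is at most $\kappa(2\kappa)^{\log n}$. □

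### Proof of Theorem 3

The control part has at most $LN\beta+2LP\le3rPN/B^2$ variables. Hence $PN\le n\le PN(1+1/m)$ for large $m$.

When the control part is satisfied, every $\lambda$ has a carrier. Clauses (B1) say that all carriers of $\lambda$ have a common value $g_\lambda$. Call $\{\ell\}\times[B]$ *group* $\ell$. Clauses (B2) say that $g$ has at most one 1 in each group. If $g$ has exactly one in each group, it *spells* an address $j$, and (B3) says that $z_j=1$. In particular, setting all memory variables to 0 gives a solution.

*Suppose $\Psi$ is true.* Put $V^*=[P]\times S^h$. By Proposition 2(b), whenever the control part is satisfied, every $\lambda$ has a carrier in $V^*$. We therefore obtain an equivalent formula by keeping only:

- the control part;
- the clauses (B1) with $v\in V^*$ or $v'\in V^*$;
- the clauses (B2) with $v,v'\in V^*$;
- the clauses (B3) with $v_1,\dots,v_r\in V^*$.

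Let $H$ contain all $\sigma$-variables, the variables used to split their clauses, all $c^\lambda_i$ with $i\in S^h$, and all $z_v$ with $v\in V^*$. The bags

$$H\ \cup\ \bigcup_\lambda K_i^\lambda\ \cup\ \{z_{\tau,i}:\tau\in[P]\},\qquad i\in I,$$

form a path decomposition of the retained formula. Their size is at most

$$2LP+(L+P)|S|^h+Lh\beta+P=O\big(B^{\gamma+4}|S|^h\big).$$

By (2), some chain has $sw_{\mathcal T}\le n^\varepsilon/2$. The OBDD along it has size $O(n2^{n^\varepsilon/2})\le2^{n^\varepsilon}$.

*Suppose $\Psi$ is false.* Let $f$ be the function of $F_2$, and let $\mathcal T$ be valid for it. Given a prefix $W$ of a preorder of $\mathcal T$, call a track *open* if more than $hN/m$ of its variables are outside $W$. As $W$ grows, the number of open tracks falls from $P$ to 0, by at most one at each step. Choose $W$ with exactly $L$ open tracks, and name them $\tau_\lambda$ for $\lambda\in\Lambda$.

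By Proposition 2(c), there are selectable sets $A_\lambda$ such that

$$C_\lambda=\{z_{\tau_\lambda,i}:i\in A_\lambda\}$$

is disjoint from $W$. Fix a solution of the control part in which $\Sigma^\lambda$ has active set $A_\lambda$, and $\sigma_{\lambda,\tau}=1$ exactly for $\tau=\tau_\lambda$. The set of carriers of $\lambda$ is then $C_\lambda$. These sets are nonempty and pairwise disjoint. Let $C$ be their union.

Let $D$ be the set of memory variables that lie in $W$ and on tracks that are not open. Then

$$|D|\ge(P-L)N(1-h/m)\ge n-(h+2)n/m.$$

Set all memory variables outside $C\cup D$ to 1. For each assignment $\xi$ to $D$, let $f_\xi$ be the resulting function on $C$. Its solutions are constant on each $C_\lambda$, so we identify them with vectors $g\in\{0,1\}^\Lambda$. Three facts follow from the description of $F_2$:

1. If $g$ has at most one 1 per group, and some group has none, then $g$ is a solution.
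2. If $g$ has two 1s in one group, then it is not a solution.
3. If $g$ spells $j$ with $z_j\in D$, then $g$ is a solution exactly when $\xi(z_j)=1$.

By fact 1, every $f_\xi$ is nonzero. By fact 3, these functions are distinct.

We show that $f_0$, obtained from the all-zero $\xi$, is prime. Suppose it factors over a partition of $C$ into two nonempty sides. Then combining one side of a solution with the other side of any solution gives a solution.

The zero vector and all unit vectors are solutions, by fact 1. Combining the unit vector of $\lambda$ with the zero vector shows that $C_\lambda$ lies on one side. Combining two unit vectors of the same group shows, by fact 2, that each whole group lies on one side.

Now take $z_j\in D$, and let $g$ spell $j$. Setting either side of $g$ to zero gives a solution, by fact 1. Combining these two solutions gives back $g$, contradicting fact 3.

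Proposition 3(b) now gives $\kappa_{\mathcal T}(f)\ge2^{|D|}$. By Proposition 3(a) and (2), every AOMDD along $\mathcal T$ has size at least $2^{|D|-2}\ge2^{n-n^{1-\delta}}$. □

### Proof of Proposition 4

Assume the control part is satisfied. If $\mu=0$, all $c_i$ and $e_u$ are 0, and all $q_u$ are 1. So (C2), (C4) and (C5) hold automatically. Clauses (C1) say that each cell is constant, which implies (C3).

If $\mu=1$, then (C1) is vacuous and some leaf is active. Moreover, $q_u=1$ exactly when $u$ is a prefix of an active leaf. Constraints (C2) and (C3) together say that (3) holds for some $g\in\{0,1\}^t$.

Given (3), we claim that (C4) holds exactly when $g$ is active. If the premise of a clause in (C4) is true, its conclusion is $q_u$ for a prefix $u$ of $g$. So (C4) holds when $g$ is active.

Conversely, assume (C4), and suppose $g_1\dots g_{\ell-1}$ is a prefix of an active leaf $i$. This is true for $\ell=1$. The clause for $i$, $\ell$ and $\alpha=g_\ell$ forces $q_{g_1\dots g_\ell}=1$. By induction $q_g=1$, so $g$ is active.

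Finally, when $g$ is active, $p_{i,t}=1$ exactly for $i=g$. Also $e_j=1$ exactly for $j=s$. So (C5) says that $x_{g\oplus s}=1$. □

### Proof of Theorem 4

The network $F_3$ has a solution with $\mu=0$. By (1), its number of variables is $n\le N\beta+O(Nt)=O(N^{1+\varepsilon/3})$.

*Suppose $\Psi$ is true.* Let $H$ contain $\mu$, the variables of $s$, and all $c_i$ and $z_{i,\ell,\alpha}$ with $i\in S^h$. Define $\hat g=(z_{i,1,1},\dots,z_{i,t,1})$ for the first $i\in S^h$ with $c_i=1$, and let $\hat g=0^t$ if there is no such $i$. This is a function of $H$. By Proposition 2(b), it equals $g$ in every solution with $\mu=1$.

Replace (C1)–(C5) by one constraint for each $i$, with scope consisting of $H$, $c_i$ and cell $i$. If $\mu=0$, it requires the cell to be constant. If $\mu=1$, it requires:

- equations (3) for this $i$, with $\hat g$ in place of $g$;
- $c_i=1$ if $i=\hat g$;
- $x_i=1$ if $i=\hat g\oplus s$.

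By Proposition 4, the new network is equivalent to $F_3$.

Let bag $i$ contain $H$, $K_i$ and cell $i$. Add to it $q_u$ and $e_u$ whenever $u$ is empty or is a prefix of $i$ extended by one bit. These bags form a path decomposition, and they have size $O(t|S|^h+\beta)$. The YES case follows from (2), as in Theorem 3.

*Suppose $\Psi$ is false.* Let $\mathcal T$ be valid for the function $f$ of $F_3$, and take the ordering of Proposition 3(c). Choose a prefix $W$ that meets exactly $N/2$ cells. We show that assignments to $W$ give at least $2^{N/16}-1$ distinct nonzero restrictions.

*Case 1: at least $N/4$ cells meet both $W$ and its complement.* Fix a solution of the control part with $\mu=0$. Give each of these cells an arbitrary constant value, and give all other cells the value 0. This produces at least $2^{N/4}$ solutions. Combining the $W$-part of one with the remainder of another violates (C1). Their $W$-parts therefore give distinct nonzero restrictions.

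*Case 2: the set $Q$ of indices of cells contained in $W$ has size at least $N/4$.* There are $N/2$ cells disjoint from $W$. For $m\ge4h$, Proposition 2(c) gives a selectable set $A$ of at least $N/4$ of their indices. Averaging over $s$ gives a value for which

$$J=(A\oplus s)\cap Q\quad\text{satisfies}\quad|J|\ge|A||Q|/N\ge N/16.$$

Fix a solution of the control part with this $s$ and active set $A$. For $\xi\in\{0,1\}^J$ and $j\in J$, extend it to an assignment $b_{\xi,j}$ as follows. Set the data variables indexed by $J$ according to $\xi$, set the other data variables to 1, and use (3) with $g=j\oplus s\in A$.

Every cell meeting $W$ is inactive, so the $W$-part of $b_{\xi,j}$ depends only on $\xi$. Since $J\subseteq Q$, the remainder depends only on $j$. By Proposition 4, $b_{\xi,j}$ is a solution exactly when $\xi_j=1$. Thus the $2^{|J|}-1$ nonzero vectors $\xi$ give distinct nonzero restrictions.

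One of the two cases must hold. Proposition 3(c) then gives

$$\log\kappa_{\mathcal T}(f)=\Omega(N/\log n)=\Omega\big(n^{1-\varepsilon/3}/\log n\big).$$

For large $m$, Proposition 3(a) gives size at least $2^{n^{1-\varepsilon}}$. □

### Proof of Proposition 5

Call $A\subseteq C$ a *part* of $C$ if, for any two solutions that agree outside $C$, copying the values on $A$ from one into the other gives a solution. One SAT call tests this. The definition gives three rules:

1. The parts of $C$ are closed under complement and intersection. For complements, exchange the two solutions. For intersections, copy twice.
2. If $A$ is a part of $C$ and $C'\subseteq C$, then $A\cap C'$ is a part of $C'$.
3. A part of a part of $C$ is a part of $C$, again by copying twice.

By rule 1, the minimal nonempty parts partition $C$. Call them its *blocks*. By rules 2 and 3, the blocks of $C\cup\{v\}$ that avoid $v$ are exactly those blocks of $C$ that are parts of $C\cup\{v\}$. All remaining variables form one block. Adding variables one at a time, we can therefore compute the blocks with polynomially many SAT calls.

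Build a tree recursively, starting with $C=\mathbf X$. If $|C|\le w+1$, return a chain on $C$. Otherwise, search for $R\subseteq C$ with $|R|=w+1$ such that every block of $C\setminus R$ has size at most $|C|/2$. Arrange $R$ in a chain, and attach the trees built for these blocks below its last variable. If no such $R$ exists, report $sw(F)>w$. The running time is as claimed.

Suppose an equivalent network has a primal graph $G$ of treewidth at most $w$. Then $G[C]$ has a set $R$ of $w+1$ vertices whose removal leaves components of size at most $|C|/2$ (Robertson & Seymour, 1986). Each component is a part of $C\setminus R$, so the search succeeds. Every report is therefore correct.

If a tree $\mathcal T$ is returned, its root-to-leaf paths have at most $(w+1)(1+\log n)$ variables. By rules 2 and 3 and induction from the root, each $V_Y$ is a part of the set of variables that are not proper ancestors of $Y$. This is condition (5) for the graph joining all ancestor–descendant pairs. The proof of Theorem 2 then supplies an equivalent model that accepts $\mathcal T$. Its contexts are bounded by the length of the paths. □
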